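\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\RI}{\mathsf{RI}}
\newcommand{\peel}{\mathtt{peel}}
\newcommand{\rabin}{\mathtt{rabin}}

\title{The Rabin index of parity games:\\ a short hardness proof and a corrected algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rabin index of a parity game is the least maximal color achievable by a recoloring that preserves winning regions and positional winning strategies, whoever owns the nodes. Huth, Kuo and Piterman stated that deciding whether this index is at least $k$ is NP-hard for each fixed $k\geq 2$ and in P for $k=1$. We give a short proof of that theorem and strengthen NP-hardness to NP-completeness. The original proof runs an algorithm for the index on a gadget. Our hardness proof needs no such algorithm, only an induction on nested unions of simple cycles and an explicit recoloring. We also show, on a graph with five nodes, that the algorithm of their 2013 paper does not always compute the index. Our induction proves that a simpler exponential-time algorithm, adapted from Bohn and L\"oding, does.
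\end{abstract}

\section{Introduction}
A parity game is played by two players on a finite directed graph whose nodes carry natural numbers, called colors. The running time of many solvers depends heavily on the number of colors, so it is useful to know how many of them a game really needs.

Huth, Kuo and Piterman \cite{HKP13} make this question precise. They regard two colorings of a graph as equivalent if both give the same winning regions and winning strategies, however the nodes are divided between the players. The \emph{Rabin index} of a coloring is the least maximal color of an equivalent one. Their main complexity theorem \cite[Theorem~2]{HKP13} says that deciding whether the Rabin index is at least $k$ is NP-hard for each fixed $k\geq 2$, and in P for $k=1$.

Their route to that theorem passes through an algorithm $\rabin$, which alternates two recoloring procedures until nothing changes. A soundness lemma and an optimality lemma are combined into the statement that $\rabin$ computes the Rabin index \cite[Theorem~1]{HKP13}. Hardness is then argued by following the execution of $\rabin$ on a gadget.

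In this paper we replace that route with one observation: a cycle whose color is at least $i-1$ and has the parity of $i$ has color at least $i$. It leads to the following results.

\begin{itemize}
\item We prove the complexity theorem in full, with NP-completeness in place of NP-hardness (Theorem~\ref{thm:complexity}). We reduce from the same classical problem as \cite{HKP13}, but use no algorithm for the index. For $k=2$ the reduction only adds loops and assigns three colors.

\item We show that Theorem~1 of \cite{HKP13} is false as stated: there is a coloring with Rabin index $1$ on which $\rabin$ returns maximal color $3$. The original hardness argument depends on that statement.

\item We prove the guarantee claimed for $\rabin$ for a different exponential-time algorithm, which consists of a single recurrence (Theorem~\ref{thm:peel}). Its output is the least equivalent coloring at every node. The recurrence is that of Bohn and L\"oding \cite{BL21}, applied to simple cycles.
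\end{itemize}

\paragraph{Outline of paper.}
Section~\ref{sec:background} fixes notation and states the two classical facts we use. Section~\ref{sec:index} defines the Rabin index and proves our lower bound for it. The algorithm and the counterexample are in Section~\ref{sec:algorithm}. The complexity theorem is proved in Section~\ref{sec:complexity}, where only membership in NP depends on Section~\ref{sec:algorithm}. Section~\ref{sec:abstract} treats the variant with arbitrary cycles. We discuss earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Background}
\label{sec:background}
A \emph{colored arena} $(V,E,c)$ consists of a finite, non-empty directed graph in which every node has a successor, and a coloring $c\colon V\to\Nat=\{0,1,\dots\}$. A \emph{cycle} is a sequence of nodes $v_0,\dots,v_m$, with $m\geq 0$, such that $(v_0,v_1),\dots,(v_{m-1},v_m),(v_m,v_0)$ are edges. It is \emph{simple} if its nodes are distinct. In unions and inclusions, a cycle stands for its set of nodes. The \emph{$c$-color} of a cycle $C$ is $c(C)=\min_{v\in C}c(v)$. Note that, in any graph, a shortest cycle through a given node is simple.

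A \emph{parity game} is a colored arena with a partition $V=V_0\cup V_1$, where either part may be empty. A \emph{play} is an infinite path. Player $p\in\{0,1\}$ wins it if the least color seen infinitely often has parity $p$. As in \cite{HKP13}, strategies are positional: a \emph{strategy} $\tau$ of player $p$ selects a successor for each node of $V_p$. Let $G_\tau$ be the graph obtained by deleting all other edges out of $V_p$. We say that $\tau$ \emph{wins from} $v$ if $p$ wins all plays in $G_\tau$ that start at $v$. The \emph{winning region} $W_p$ is the set of nodes from which some strategy of $p$ wins. A strategy of $p$ is \emph{winning} if it wins from all of $W_p$.

We use two published results.
\begin{description}
\item[Positional determinacy \cite{EJ91,Zie98}.] In every parity game, $W_0$ and $W_1$ partition $V$, and both players have winning strategies.
\item[Two-node cycle problem \cite{FHW80}.] Given a directed graph and nodes $s\neq t$, it is NP-complete to decide whether some simple cycle contains both $s$ and $t$.
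\end{description}

\section{Rabin Index}
\label{sec:index}
We first recall the notions introduced in \cite{HKP13}.

\begin{definition}
Let $(V,E,c)$ be a colored arena.
\begin{enumerate}
\item A coloring $d\colon V\to\Nat$ is \emph{equivalent} to $c$, written $d\equiv c$, if for each partition $V=V_0\cup V_1$ the games colored by $c$ and by $d$ agree in their winning regions and in their winning strategies.
\item The \emph{index} of $c$ is $\mu(c)=\max_{v\in V}c(v)$, and its \emph{Rabin index} is $\RI(c)=\min\{\mu(d)\mid d\equiv c\}$.
\end{enumerate}
\end{definition}

The next statement is Proposition~1 of \cite{HKP13}. We prove it to keep the paper self-contained, and afterwards use it without comment.

\begin{proposition}
\label{prop:equiv}
We have $c\equiv d$ iff $c(C)$ and $d(C)$ have the same parity for every simple cycle $C$.
\end{proposition}

\begin{proof}
A strategy $\tau$ of player $p$ wins from $v$ iff all simple cycles reachable from $v$ in $G_\tau$ have colors of parity $p$. Indeed, a play can walk to any such cycle and repeat it forever. Conversely, take a play from $v$ in $G_\tau$, and a node $u$ of least color among those it visits infinitely often. Then $G_\tau$ has a cycle through $u$ with no smaller color. A shortest such cycle is simple, so the color of $u$ has parity $p$. This criterion proves the ``if'' part.

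Now let $c\equiv d$, let $C$ be a simple cycle, and let $p$ be the parity of $c(C)$. Give all nodes to player $p$, take a winning strategy for $c$, and redefine it on $C$ so that it follows $C$. A play of the new strategy either avoids $C$ and is a play of the old one, or eventually repeats $C$ forever. So for $c$, the new strategy is winning and $C\subseteq W_p$. The same then holds for $d$, and so $d(C)$ has parity $p$.
\end{proof}

An upper bound on $\RI(c)$ is certified by an equivalent coloring. For lower bounds we use the following objects.

\begin{definition}
A \emph{tower} of height $k\geq 1$ in $(V,E,c)$ is a chain $U_1\supseteq\dots\supseteq U_k\neq\emptyset$ in which each $U_i$ is a union of simple cycles whose $c$-colors have the parity of $i$.
\end{definition}

\begin{lemma}
\label{lem:tower}
Let $U_1\supseteq\dots\supseteq U_k$ be a tower in $(V,E,c)$ and let $d\equiv c$. Then $d(v)\geq i$ for all $v\in U_i$. In particular, $\RI(c)\geq k$.
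\end{lemma}

\begin{proof}
Put $U_0=V$ and use induction on $i$, the case $i=0$ being trivial. For $i\geq1$, a node $v\in U_i$ lies on a simple cycle $C\subseteq U_{i-1}$ such that $c(C)$, and hence $d(C)$, has the parity of $i$. By induction $d(C)\geq i-1$. Therefore $d(v)\geq d(C)\geq i$.
\end{proof}

\section{Computing the Rabin Index}
\label{sec:algorithm}
Algorithm $\peel$ builds a tower greedily. It sets $X_0=V$ and, in rounds $i=1,2,\dots$, computes
\[
X_i=\bigcup\,\{\,C\subseteq X_{i-1}\mid C \text{ is a simple cycle and } c(C)\text{ has the parity of } i\,\}.
\]
Once $X_i$ is empty, it returns the coloring $c^*(v)=\max\{j\mid v\in X_j\}$.

\begin{theorem}
\label{thm:peel}
On a colored arena $(V,E,c)$ with $n$ nodes, $\peel$ stops within $n+1$ rounds and runs in exponential time. Its output satisfies $c^*\equiv c$, and $c^*(v)\leq d(v)$ for all $d\equiv c$ and $v\in V$. Hence $\mu(c^*)=\RI(c)$. Moreover, for $k\geq 1$, we have $\RI(c)\geq k$ iff there is a tower of height $k$.
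\end{theorem}

\begin{proof}
\emph{Termination.} Let $i\geq 1$ and $X_i\neq\emptyset$, and let $v$ have the least $c$-color in $X_i$. All simple cycles through $v$ within $X_i$ have color $c(v)$. By the definition of $X_i$, this color has the parity of $i$, so $v\notin X_{i+1}$. Thus $X_{n+1}=\emptyset$. A round can be carried out by listing all $2^{O(n\log n)}$ sequences of distinct nodes.

\emph{Equivalence.} If $C$ is a simple cycle with $c^*(C)=i$, then $C\subseteq X_i$ and $C\not\subseteq X_{i+1}$. So $c(C)$ does not have the parity of $i+1$, and hence has that of $i$.

\emph{Minimality.} Whenever $k\geq 1$ and $X_k\neq\emptyset$, the sets $X_1,\dots,X_k$ form a tower. Lemma~\ref{lem:tower} therefore gives $c^*\leq d$ for all $d\equiv c$. If $\RI(c)\geq k$, then $\mu(c^*)\geq k$, so $X_k\neq\emptyset$ and there is a tower of height $k$. The converse is Lemma~\ref{lem:tower}.
\end{proof}

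The exponential cost comes only from the two-node cycle problem. Indeed, $v\in X_i$ iff there is a node $u\in X_{i-1}$, with $c(u)$ of the parity of $i$, such that some simple cycle within $\{w\in X_{i-1}\mid c(w)\geq c(u)\}$ contains $u$ and $v$. For $u=v$ this is a reachability test. So $\peel$ runs in polynomial time with an oracle for that problem.

We now explain why Theorem~\ref{thm:peel} cannot be stated for the algorithm $\rabin$ of \cite[Figure~2]{HKP13}. That algorithm repeats two procedures until the coloring is stable.
\begin{itemize}
\item Procedure $\mathtt{cycle}$ visits each node $v$ and looks for the largest $j<c(v)$, of parity opposite to $c(v)$, that is the color of a simple cycle through $v$. It sets $c(v)$ to $j+1$, or to $c(v)\bmod 2$ if there is no such $j$.
\item Procedure $\mathtt{pop}$ lowers the maximal color for as long as no simple cycle has that color.
\end{itemize}

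\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,vtx/.style={circle,draw,minimum size=7mm}]
\node[vtx,label=below:$v_1$] (a) at (0,0) {$1$};
\node[vtx,label=below:$v_2$] (b) at (2,0) {$2$};
\node[vtx,label=above:$v_3$] (x) at (2,1.5) {$3$};
\node[vtx,label=above:$v_4$] (y) at (4,1.5) {$3$};
\node[vtx,label=below:$v_5$] (z) at (4,0) {$3$};
\draw[->] (a) to[bend left=20] (b);
\draw[->] (b) to[bend left=20] (a);
\draw[->] (b) -- (x);
\draw[->] (x) -- (y);
\draw[->] (y) to[bend left=20] (z);
\draw[->] (z) to[bend left=20] (y);
\draw[->] (z) -- (b);
\end{tikzpicture}
\caption{A coloring with index $3$ and Rabin index $1$ that $\rabin$ leaves unchanged}
\label{fig:counter}
\end{figure}

In Figure~\ref{fig:counter}, nodes $v_1,\dots,v_5$ have colors $1,2,3,3,3$. There are exactly three simple cycles:
\[
v_1v_2 \ \text{ of color } 1,\qquad v_2v_3v_4v_5 \ \text{ of color } 2,\qquad v_4v_5 \ \text{ of color } 3.
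\]
Node $v_1$ keeps color $1$, and every other node $v$ lies on a simple cycle of color $c(v)-1$, so $\mathtt{cycle}$ changes nothing. There is a simple cycle of color $3$, so $\mathtt{pop}$ changes nothing either. Thus $\rabin$ returns a coloring of index $3$.

In contrast, $\peel$ finds $X_1=\{v_1,v_2,v_4,v_5\}$ and $X_2=\emptyset$. It colors $v_3$ with $0$ and all other nodes with $1$. The three cycles get colors $1,0,1$, which preserves their parities, and the Rabin index is $1$.

This example refutes both Lemma~2 and Theorem~1 of \cite{HKP13}. The proof of that lemma needs a sequence of cycles of alternating parities. It passes from one cycle to the next through a node whose \emph{new} color is least. But that node need not have the least \emph{old} color on the cycle. Here it is $v_3$ on the cycle of color $2$, and the argument leads from $v_3$ back to the same cycle.

\section{Complexity}
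\label{sec:complexity}
We now prove Theorem~2 of \cite{HKP13}, together with a matching upper bound.

\begin{theorem}
\label{thm:complexity}
For each fixed $k\geq 2$, it is NP-complete to decide whether a given colored arena $(V,E,c)$ satisfies $\RI(c)\geq k$. For $k=1$ this problem is in P.
\end{theorem}

\begin{proof}
Let $k\geq 2$, and let a directed graph $H$ with nodes $s\neq t$ be given. Put a loop on each node of $H$. Add nodes $z_1,\dots,z_{k-2}$ (none if $k=2$), and join each of them in both directions to every other node, old or new. Consider these two colorings of the resulting graph:
\[
\begin{array}{c|cccc}
 & z_i & s & t & \text{other nodes of } H\\ \hline
c & i & k-1 & k & k+1\\
d & i & k-1 & k-2 & k-1
\end{array}
\]
The arena colored by $c$ is computable in polynomial time. For NP-hardness, it suffices to show that $\RI(c)\geq k$ iff $H$ has a simple cycle through $s$ and $t$.

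\medskip
\textbf{1.} Suppose that $C$ is such a cycle. Put
\[
U_k=\{t\},\qquad U_{k-1}=C,\qquad U_i=U_{i+1}\cup\{z_i\}\quad(1\leq i\leq k-2).
\]
Then $U_k$ is a loop of $c$-color $k$, and $U_{k-1}$ is a simple cycle of $c$-color $k-1$. For $i\leq k-2$, the set $U_i$ is the union of the simple cycles $z_i,v$ with $v\in U_{i+1}$, all of $c$-color $i$. So this is a tower, and $\RI(c)\geq k$ by Lemma~\ref{lem:tower}.

\medskip
\textbf{2.} Suppose that there is no such cycle, and let $C$ be any simple cycle of the arena.
\begin{itemize}
\item If $C$ contains some $z_i$, then $c(C)$ and $d(C)$ both equal the least such $i$.
\item If $C$ contains $t$ but no $z_i$, then it avoids $s$. So $c(C)=k$ and $d(C)=k-2$.
\item Otherwise $c(C)\in\{k-1,k+1\}$ and $d(C)=k-1$.
\end{itemize}
Hence $d\equiv c$ and $\RI(c)\leq\mu(d)=k-1$. This proves NP-hardness.

\medskip
For membership in NP, Theorem~\ref{thm:peel} lets us guess a tower of height $k$, with each level given as a union of at most $|V|$ simple cycles. The guess can be checked in polynomial time.

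Finally, $\RI(c)\geq 1$ iff $c$ is not equivalent to the constant coloring $0$, that is, iff some simple cycle has odd color. This holds iff some node $v$ of odd color lies on a cycle within $\{w\mid c(w)\geq c(v)\}$, since a shortest such cycle is simple. One reachability test per node decides this.
\end{proof}

\section{Abstract Rabin index}
\label{sec:abstract}
As a tractable upper bound on $\RI(c)$, the paper \cite{HKP13} also considers the \emph{abstract Rabin index} $\RI^\alpha(c)$. This is the least index of a coloring that preserves the parity of the color of every cycle, simple or not.

Given Proposition~\ref{prop:equiv}, our proofs of Lemma~\ref{lem:tower} and of the correctness and round bound of $\peel$ treat simple cycles merely as non-empty sets of nodes. They therefore hold for $\RI^\alpha$ when ``simple cycle'' is replaced by ``cycle''. The test described after Theorem~\ref{thm:peel} then asks only whether $u$ and $v$ reach each other by non-empty paths in a given subgraph. So this variant of $\peel$ computes $\RI^\alpha(c)$ in polynomial time.

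Our counterexample does not affect the abstract optimality criterion \cite[Lemma~4]{HKP13}. That criterion assumes a cycle $C_k$ of color $k=\mu(c)$, and a cycle of color $c(v)-1$ through each node $v$ with $c(v)>1$. Given a cycle $C_i$ of color $i>1$, splice a cycle of color $i-1$ into it at a node of color $i$, and call the result $C_{i-1}$. For $k\geq 1$ this gives a tower $C_1\supseteq\dots\supseteq C_k$ of cycles, so $\RI^\alpha(c)=k$. The case $k=0$ is trivial. Splicing is the step that is unavailable for simple cycles.

\section{Related work}
\label{sec:related}
The Rabin index of games, Proposition~\ref{prop:equiv}, and the statement of Theorem~\ref{thm:complexity} without membership in NP are due to Huth, Kuo and Piterman \cite{HKP13}. We also take from them the choice of the two-node cycle problem, the colors $k-1$ and $k$ for $s$ and $t$, and the use of extra nodes for the lower colors. Our treatment of $k=1$ is essentially theirs.

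The two reductions differ in construction and in verification. Theirs attaches a chain of $k+1$ new nodes to $s$ and $t$ and colors the remaining nodes of $H$ with $0$. A cycle of $H$ through $s$, $t$ and a third node then has color $0$, whereas their argument needs color $k-1$. We color the remaining nodes with $k+1$ and join the new nodes to all others. Both directions can then be checked directly, with no counterpart of their Lemma~1 or Theorem~1. All our comments on proofs and pseudocode concern the 2013 paper. The journal version \cite{HKP15} announces the same complexity results, but we have not compared its text.

The recurrence in $\peel$ is that of the algorithm \textsf{ParityCons} of Bohn and L\"oding \cite[Algorithm~1 and Theorem~4]{BL21}. They use it, for learning automata, to find a parity condition with the fewest colors that is consistent with given positive and negative sets. We apply it to the simple cycles of an arena and prove its correctness directly. Their chain of sets is a non-branching Zielonka tree \cite{Zie98}, and the greedy step resembles Rivest's algorithm for learning decision lists \cite{Riv87}.

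For deterministic word automata, the index is governed by chains of cycles that are alternately accepting and rejecting. This goes back to Wagner \cite{Wag79}, and Carton and Maceiras \cite{CM99} compute the index of a deterministic parity automaton in polynomial time. Canonical minimal colorings are also known in that setting, see \cite[Section~6.2]{CCFL23}. Towers are the analogue of Wagner's chains for simple cycles, where a level must be allowed to consist of several cycles.

\section{Conclusions}
\label{sec:conclusions}
For $k\geq 1$, a colored arena has Rabin index at least $k$ exactly when it has a tower of height $k$. One direction of this statement is a short induction. Together with an explicit recoloring, it yields NP-hardness for every fixed $k\geq 2$. The other direction comes from building a tower greedily. It places the problem in NP and gives an exponential-time algorithm that, unlike $\rabin$, always returns an optimal coloring.

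\begin{thebibliography}{99}

\bibitem{BL21}
L.~Bohn and C.~L\"oding.
Constructing deterministic $\omega$-automata from examples by an extension of the RPNI algorithm.
In \emph{MFCS 2021}, LIPIcs. arXiv:2108.03735.

\bibitem{CM99}
O.~Carton and R.~Maceiras.
Computing the Rabin index of a parity automaton.
\emph{RAIRO Theoretical Informatics and Applications} 33(6):495--505, 1999.

\bibitem{CCFL23}
A.~Casares, T.~Colcombet, N.~Fijalkow and K.~Lehtinen.
From Muller to parity and Rabin automata: optimal transformations preserving (history) determinism.
arXiv:2305.04323, 2023.

\bibitem{EJ91}
E.~A.~Emerson and C.~S.~Jutla.
Tree automata, mu-calculus and determinacy.
In \emph{FOCS 1991}, pages 368--377.

\bibitem{FHW80}
S.~Fortune, J.~Hopcroft and J.~Wyllie.
The directed subgraph homeomorphism problem.
\emph{Theoretical Computer Science} 10(2):111--121, 1980.

\bibitem{HKP13}
M.~Huth, J.~H.-P.~Kuo and N.~Piterman.
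The Rabin index of parity games.
In \emph{GandALF 2013}, EPTCS. arXiv:1307.4466.

\bibitem{HKP15}
M.~Huth, J.~H.-P.~Kuo and N.~Piterman.
The Rabin index of parity games: its complexity and approximation.
\emph{Information and Computation} 245:36--53, 2015.

\bibitem{Riv87}
R.~L.~Rivest.
Learning decision lists.
\emph{Machine Learning} 2(3):229--246, 1987.

\bibitem{Wag79}
K.~Wagner.
On $\omega$-regular sets.
\emph{Information and Control} 43(2):123--177, 1979.

\bibitem{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science} 200(1--2):135--183, 1998.

\end{thebibliography}

\end{document}
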